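\documentclass[11pt]{article}
\usepackage{fullpage,times,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\tm}{\tilde{m}}
\newcommand{\eps}{\epsilon}
\newcommand{\uT}{\underline{T}}
\newcommand{\bPhi}{\bar{\Phi}}

\title{Exact Sample Complexity of the Best Challenger Rule\\ with Thompson Exploration for Any Number of Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how far the guarantee of Best Challenger with Thompson Exploration (BC-TE), a best arm identification policy of Lee, Honda and Sugiyama, can be improved.
Their analysis fixes the number of arms $K$ and lets the risk $\delta$ vanish, and in Gaussian bandits their bound exceeds the optimum by a factor of up to $2$.
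We determine the Gaussian sample complexity of BC-TE, with matching upper and lower bounds, uniformly in $K$ and $\delta$ as $K/\delta\to\infty$ for gaps in a fixed interval.
For fixed $K$, the known constant is exact.
For growing $K$ it is not, because suboptimal arms with lucky rewards make the policy play the best arm more often, which saves plays of the other arms.
At a fixed risk, the worst-case ratio to the lower bound for Chernoff's stopping rule falls from $2$ to exactly $(1+\sqrt2)/2\approx1.21$.
We also prove two limits on further improvement.
No stopping rule brings BC-TE below order $K\log K$ plays, although order $K$ is achievable.
With exponential rewards, its expected stopping time can be infinite, so the original guarantee does not hold for all exponential families.
\end{abstract}

\section{Introduction}
In a multi-armed bandit problem, an agent repeatedly plays one of $K$ arms and receives a random reward from it.
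In fixed-confidence best arm identification (BAI), the agent must find the arm with the largest mean, with error probability at most $\delta$, in as few plays as possible.
\citet{garivier2016optimal} showed that the optimal expected number of plays on an instance $\bmu$ is asymptotic to $T^*(\bmu)\log(1/\delta)$ as $\delta\to0$.

Many practical policies compare only two arms in each round, a leader and a challenger.
Top-two sampling plays the leader with a preset probability, usually $1/2$ \citep{russo2016simple,jourdan2022top}, and more elaborate choices attain $T^*(\bmu)$ \citep{you2023,bandyopadhyay2024}.
The best challenger (BC) rule makes the choice deterministically \citep{garivier2016optimal,menard2019gradient}.
\citet{lee2024} combined M\'enard's version of this rule with Thompson exploration (TE), obtaining a policy, BC-TE, with no tuning parameter and no forced exploration.
They bounded its sample complexity in terms of a constant $\uT(\bmu)$, which in Gaussian bandits lies between $T^*(\bmu)$ and $2T^*(\bmu)$.
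The factor $2$ is approached when many suboptimal arms have the same mean.

These results let $\delta\to0$ with $K$ fixed, whereas the worst case of the bound needs $K\to\infty$.
It is therefore natural to ask what happens when the two limits are taken together.
Non-asymptotic upper bounds are available for some top-two policies \citep{jourdan2023,nguyen2026}, but they do not identify the leading constant in this joint limit.
Another line of work treats all $K$ and $\delta$ at the price of unspecified constant factors \citep{jamieson2014,simchowitz2017,aronow2026}, and \citet{li2025} studied greedy policies with many arms under a fixed budget.
The work closest in spirit to ours is that of \citet{simchowitz2017}.
They showed that, because some suboptimal arms look optimal by chance, the best arm must be played $\Omega(\max_i\Delta_i^{-2}\log(i/\delta))$ times on average over labelings of the arms, where $\Delta_i$ is the gap of the $i$-th best arm.

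\paragraph{Contribution}
We show that these lucky arms change the leading constant of BC-TE, and that they change it for the better.
To our knowledge, the exact sample complexity of a leader--challenger policy has not previously been determined when $\log K$ is comparable to $\log(1/\delta)$.
Our results are as follows.
\begin{itemize}
\item We give an explicit formula for the Gaussian sample complexity of BC-TE that is exact to first order, uniformly in $K$ and $\delta$ (Theorem~\ref{thm:main}).
It shows that $\uT(\bmu)$ cannot be improved for fixed $K$.
With many arms, it gives a worst-case ratio that decreases from $2$ to $(1+\sqrt2)/2$ as $\log K/\log(K/\delta)$ increases from $0$ to $1$ (Corollary~\ref{cor:many}).
\item We prove a lower bound of order $K\log K$ for the sampling rule of BC-TE under every correct stopping rule (Theorem~\ref{thm:any}).
\item We give a three-armed exponential instance on which BC-TE has infinite expected stopping time (Theorem~\ref{thm:exp}).
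This contradicts Theorems~2 and~3 of \citet{lee2024} in their stated generality.
None of our proofs uses those theorems.
\end{itemize}

\paragraph{Organization}
Section~\ref{sec:pre} sets up the problem and the stopping rule.
Section~\ref{sec:bcte} recalls BC-TE and explains informally how lucky arms affect it.
Section~\ref{sec:main} states the results and compares them with the known asymptotic bounds.
All proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}
In this section, we fix the notation and recall the quantities with which we compare our results.

\subsection{Notation and Gaussian bandits}
Except in Section~\ref{sec:exp}, the rewards of arm $i\in[K]=\{1,\dots,K\}$ are independent Gaussian variables with mean $\mu_i$ and variance $1$.
We order the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$ and write $\Delta_i=\mu_1-\mu_i$.
Let $\hmu_{i,k}$ be the average of the first $k$ rewards of arm $i$.
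The \emph{count} $N_i(t)$ is the number of plays of arm $i$ among the first $t$ plays, and $\hmu_i(t)=\hmu_{i,N_i(t)}$.
The \emph{leader} $m(t)$ is the arm with the largest $\hmu_i(t)$.
Define
\begin{equation*}
Z_i(t)=\frac{(\hmu_{m(t)}(t)-\hmu_i(t))^2}{2\left(1/N_{m(t)}(t)+1/N_i(t)\right)},\qquad Z(t)=\min_{i\ne m(t)}Z_i(t).
\end{equation*}
The minimizing arm is the \emph{challenger} $j(t)$.
The leader and the challenger are almost surely unique.
A policy is $\delta$-PAC if on every instance it stops and returns the best arm with probability at least $1-\delta$.

\subsection{Asymptotic bounds on the sample complexity}
The stopping time $\tau$ of a $\delta$-PAC policy satisfies $\E[\tau]\ge T^*(\bmu)\log(1/(2.4\delta))$ \citep{garivier2016optimal}, where
\begin{equation}\label{eq:Tstar}
T^*(\bmu)=\min\left\{\sum_{i=1}^Kx_i:\ x_1,\dots,x_K>0,\ \ \frac1{x_1}+\frac1{x_i}\le\frac{\Delta_i^2}{2}\ \text{ for all }i\ne1\right\}.
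\end{equation}
Adding the constraint $x_1=\sum_{i\ne1}x_i$ gives $T^{1/2}(\bmu)$, the constant of $\beta$-optimal top-two policies with $\beta=1/2$.
It is at most $2T^*(\bmu)$ \citep{russo2016simple}.
The constant of \citet[Theorem~3 and Lemma~4]{lee2024} for BC-TE is
\begin{equation}\label{eq:uT}
\uT(\bmu)=\frac4{\Delta_2^2}+\sum_{i=2}^K\frac{4}{2\Delta_i^2-\Delta_2^2}.
\end{equation}

\subsection{Stopping rule}
After two initial plays of each arm, Chernoff's stopping rule stops at
\begin{equation}\label{eq:stop}
\tau=\inf\{t\ge2K:\ Z(t)>\beta(t,\delta)\}
\end{equation}
and returns the leader.
Fix a constant $c>0$.
We say that the threshold has \emph{level} $L$ if
\begin{equation}\label{eq:level}
L\ge\max(1,\log K)\quad\text{and}\quad L\le\beta(t,\delta)\le L+c\log(Lt/K)\ \text{ for all }t\ge2K.
\end{equation}
The threshold $\log(Bt^\alpha/\delta)$ used by \citet{lee2024}, with $B\ge1$ and $\alpha\ge1$, has level $L=\log(BK^\alpha/\delta)$ with $c=\alpha$.
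The $\delta$-PAC threshold of \citet[Section~6.1]{kaufmann2021mixture} exceeds $\log(K/\delta)$ by $O(\log\log(K/\delta)+\log\log t)$.
It has level $L=\log(K/\delta)$ with an absolute constant $c$.

\section{Best Challenger with Many Arms}\label{sec:bcte}
In this section, we recall the policy and describe the effect behind our main theorem.

\subsection{The sampling rule}
BC-TE first plays each arm twice.
For $t\ge2K$, \emph{step $t$} chooses the $(t+1)$-th play.
It draws a sample from each posterior under the Jeffreys prior,
\begin{equation*}
\tmu_i(t)=\hmu_i(t)+\xi_i(t)/\sqrt{N_i(t)},
\end{equation*}
where the $\xi_i(t)$ are fresh independent standard normal variables.
Let $\tm(t)$ be the arm with the largest sample, and define the \emph{opponent}
\begin{equation*}
o(t)=\begin{cases}j(t)&\text{if }\tm(t)=m(t)\qquad\text{(BC step)},\\ \tm(t)&\text{otherwise}\hspace{4.2em}\text{(TE step)}.\end{cases}
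\end{equation*}
A TE step plays whichever of $m(t)$ and $o(t)$ has the smaller count.
A BC step plays whichever of the two has the larger divergence from their pooled mean, which for Gaussian rewards is again the one with the smaller count.
We allow ties between counts to be broken in any way.

\subsection{The role of lucky arms}
This subsection is only intuition.
Suppose that all gaps equal $\Delta$.
If the empirical means were exact, the BC rule would keep all counts equal and stop after $4L/\Delta^2$ plays of each arm, as in \eqref{eq:uT}.
This is wasteful, since $2L/\Delta^2$ plays of each suboptimal arm would be almost enough if the best arm had many more.

In reality, the luckiest suboptimal arm has an empirical gap of about $\Delta-\sqrt{2\log K/n}$ after $n$ plays.
It keeps returning as the challenger, and the BC rule plays the leader alongside it until $\Delta\sqrt n\approx2\sqrt L+\sqrt{2\log K}$.
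The typical arms are thus compared with a better estimate of $\mu_1$ and need fewer plays.
Applying this reasoning to the luckiest of the arms $2,\dots,i$ for every $i$ suggests the following counts.
With $u_1=0$ and $u_i=\sqrt{2\log(i-1)}$ for $i\ge2$, let
\begin{equation}\label{eq:Psi}
n_1=\max_{2\le i\le K}\frac{(2\sqrt L+u_i)^2}{\Delta_i^2},\qquad
n_i=\left(\frac{\Delta_i^2}{2L}-\frac1{n_1}\right)^{-1}\ \ (i\ge2),\qquad
\Psi(\bmu,L)=\sum_{i=1}^Kn_i.
\end{equation}

\section{Main Theoretical Results}\label{sec:main}
In this section, we show that \eqref{eq:Psi} is exact and then examine what can be gained by changing the stopping rule or the reward model.

\subsection{Main theorems}
\begin{theorem}\label{thm:main}
Fix $0<a\le b$ and $c>0$.
Run BC-TE with the stopping rule \eqref{eq:stop} and a threshold of level $L$ on a Gaussian instance whose gaps $\Delta_2,\dots,\Delta_K$ lie in $[a,b]$.
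Then, as $L\to\infty$,
\begin{equation*}
\E\left|\frac{\tau}{\Psi(\bmu,L)}-1\right|\to0\qquad\text{and}\qquad\frac{N_1(\tau)}{n_1}\to1\ \text{ in probability},
\end{equation*}
uniformly over $K\ge2$, the instance and the threshold.
\end{theorem}
With $L=\log(K/\delta)$, the theorem covers every way in which $K/\delta$ can diverge, including fixed $K$ and fixed $\delta$.
Suboptimal arms may have equal means.
The count $n_1$ has the form of the lower bound of \citet{simchowitz2017}, with $L$ in place of $\log(1/\delta)$, although the policy computes no such quantity.

The usual analysis waits until all empirical means are accurate.
That is not possible here, because some of them are still far from the truth when the policy stops.
Our proof follows the largest count instead.
It shows that the leader receives its additional plays before the typical arms have been overplayed, and that the lucky arms are not played so often that their luck wears off.

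The next theorem shows that the term $\log K$ cannot be removed by a better stopping rule.
\begin{theorem}\label{thm:any}
Fix $\Delta>0$ and $\eps\in(0,1)$.
Let a uniformly random arm have mean $\Delta$ and all other arms have mean $0$.
Combine the sampling rule of BC-TE with any stopping and recommendation rules whose error probability is at most $\delta$.
Then, as $K\to\infty$,
\begin{equation*}
\PP\left[\tau\le(1-\eps)\frac{K\log K}{2\Delta^2}\right]\le\delta+o(1),
\end{equation*}
uniformly over these rules and $\delta$.
\end{theorem}
For fixed $\Delta$ and $\delta$, lil'UCB stops within $O(K)$ plays with probability at least $1-\delta$ \citep{jamieson2014}.
Thus BC-TE is not within a constant factor of the best policy at a fixed risk, whichever stopping rule it uses.
Together with the lower bound of \citet{garivier2016optimal}, Theorem~\ref{thm:any} gives $\E[\tau]=\Omega(K\Delta^{-2}\log(K/\delta))$ for every $\delta$-PAC version of BC-TE with $\delta\le1/4$.
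On this instance, a change of stopping rule can therefore improve Theorem~\ref{thm:main} with $L=\log(K/\delta)$ by at most a constant factor.

\subsection{Comparison with $\beta$-optimality and asymptotic optimality}
\subsubsection{A fixed number of arms}
For fixed $\bmu$ and $\delta\to0$, we have $n_1/L\to4/\Delta_2^2$ and $n_i/L\to4/(2\Delta_i^2-\Delta_2^2)$.
For both thresholds in Section~\ref{sec:pre}, Theorem~\ref{thm:main} therefore gives
\begin{equation*}
\lim_{\delta\to0}\frac{\E[\tau]}{\log(1/\delta)}=\uT(\bmu).
\end{equation*}
\citet{lee2024} stated the upper bound $\alpha\uT(\bmu)$.
In Gaussian bandits the factor $\alpha$ can be dropped, and no further improvement is possible on any instance.

\subsubsection{Many arms}
Here the benchmark is $T^*(\bmu)L$, the leading term of the practical lower bound used in the experiments of \citet{degenne2019non} and \citet{lee2024}.
\begin{corollary}\label{cor:many}
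In the setting of Theorem~\ref{thm:main}, let $K\to\infty$ and $(\log K)/L\to s\in[0,1]$.
\begin{enumerate}
\item[(i)] With the stopping rule \eqref{eq:stop}, every sampling rule has $\E[\tau]\ge(1-o(1))T^*(\bmu)L$.
Moreover, $T^{1/2}(\bmu)=(2+o(1))T^*(\bmu)$.
\item[(ii)] BC-TE satisfies
\begin{equation*}
\E[\tau]\le(R(s)+o(1))\,T^*(\bmu)L,\qquad R(s)=1+\frac{1}{(\sqrt2+\sqrt s)^2-1}.
\end{equation*}
\item[(iii)] If all gaps are equal, then (ii) holds with equality, while $\uT(\bmu)=(2+o(1))T^*(\bmu)$.
\end{enumerate}
\end{corollary}
The constants $\uT$ and $T^{1/2}$ both give the ratio $2$ on instances with many equal gaps.
BC-TE pays this ratio only when $\log K=o(L)$, and Table~\ref{tab:R} shows that a small $s$ already makes a large difference.
For $L=\log(K/\delta)$, the ratio is $9/7$ when $K=1/\delta$.
For fixed $\delta$ it is $(1+\sqrt2)/2$, that is,
\begin{equation*}
\E[\tau]=(1+\sqrt2+o(1))\frac{K\log K}{\Delta^2},\qquad\text{whereas}\qquad\uT(\bmu)L=(4+o(1))\frac{K\log K}{\Delta^2}.
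\end{equation*}

\begin{table}[t]
\caption{Limiting behavior of BC-TE with equal gaps, computed from \eqref{eq:Psi}.}
\label{tab:R}
\centering
\begin{tabular}{l|cccccc}
$s$&$0$&$0.01$&$0.1$&$0.25$&$0.5$&$1$\\\hline
Ratio $R(s)$&$2$&$1.77$&$1.50$&$1.38$&$1.29$&$1.21$\\
Relative count of the best arm, $n_1/n_2$&$1$&$1.29$&$1.99$&$2.66$&$3.50$&$4.83$
\end{tabular}
\end{table}

\subsection{Exponential bandits}\label{sec:exp}
\citet{lee2024} stated their results for every single-parameter exponential family with a unique best arm.
Their Theorem~2 asserts that $\E[T_B]<\infty$, where $T_B$ is the time from which all empirical means stay within a given $\eps<\Delta_2/2$ of the true means.
Their Theorem~3 asserts that $\E[\tau]=O(\log(1/\delta))$.
Both fail for exponential distributions, so a statement in expectation such as Theorem~\ref{thm:main} cannot hold in this generality either.
\begin{theorem}\label{thm:exp}
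Run BC-TE with the Jeffreys prior on three exponential arms with means $\mu_1>\mu_2=\mu_3$.
Use Chernoff's stopping rule with $\beta(t,\delta)=\log(Bt^\alpha/\delta)$, where $B>0$ and $\alpha\ge1$.
There are $\delta_0,c_0>0$ such that, for all $\delta\le\delta_0$ and all integers $T\ge6$,
\begin{equation*}
\PP[\tau>T\text{ and }T_B>T]\ge c_0/T.
\end{equation*}
In particular, $\E[\tau]=\E[T_B]=\infty$.
\end{theorem}
After two small rewards from the best arm, the BC rule alternates between the tied arms, and the posterior is too pessimistic to intervene soon enough.
The original proof uses a geometric tail bound, quoted from \citet{korda2013}, on the wait for a large posterior sample of the best arm.
In this example the tail is at least of order $1/T$.
Both ingredients have precedents.
Tied arms are a known obstacle for top-two policies with an empirical leader \citep{jourdan2022top,nguyen2026}, and \citet{honda2014} showed that the Jeffreys prior explores too little in Gaussian bandits with unknown variances.

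\section{Conclusion}
We determined the first-order sample complexity of BC-TE in Gaussian bandits for any number of arms.
Its known constant is exact for fixed $K$, and with many arms random fluctuations remove much of its worst-case loss under Chernoff's stopping rule.
On the other hand, its sampling rule costs order $K\log K$ under any stopping rule, and its exploration is insufficient for exponential rewards.
Theorem~\ref{thm:main} assumes gaps in a fixed interval and gives no rate of convergence.
We also leave open the best constant over all stopping rules at a small fixed risk, which our results place between $(1-\delta)/2$ and $1+\sqrt2$.

\appendix
\section{Additional notation}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bPhi=1-\Phi$.
We use the standard bounds
\begin{equation}\label{eq:tail}
\max\left\{\phi(v+1),\frac{\phi(v)}{v+1}\right\}\le\bPhi(v)\le e^{-v^2/2}\qquad(v\ge0).
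\end{equation}
All rewards are drawn in advance, and the sampling rule is continued after $\tau$.
Let $M(t)=\max_iN_i(t)$, so that $t\le KM(t)$.
For $k\ge2$, let $t_k$ be the step at which $M$ increases from $k$ to $k+1$.
The played arm has the smaller count in the pair $\{m(t),o(t)\}$, and this pair contains $\tm(t)$.
Hence
\begin{equation}\label{eq:tk}
N_{m(t)}(t)=N_{o(t)}(t)=N_{\tm(t)}(t)=k\ \text{ at }t=t_k,\qquad\text{and}\qquad t_k\le Kk.
\end{equation}

In Appendices~\ref{app:main} and~\ref{app:cor}, $L$ is sufficiently large, and $o(\cdot)$ and $O(\cdot)$ are uniform in the sense of Theorem~\ref{thm:main}.
``With high probability'' means with probability $1-o(1)$.
We often use $K\le e^L$.
Since $u_i\le\sqrt{2L}$, the definition \eqref{eq:Psi} gives, for $i\ge2$,
\begin{equation}\label{eq:range}
\frac{2L}{b^2}\le\frac{2L}{\Delta_i^2}\le n_i\le\frac{4L}{\Delta_i^2}\le n_1\le\frac{12L}{a^2}.
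\end{equation}
In particular, $\Psi=\Psi(\bmu,L)$ is of exact order $KL$.

Let $r=\log L$.
We call arm $i$ \emph{regular} if $\sqrt k\,|\hmu_{i,k}-\mu_i|\le r$ for all $k\le KL^2$.
The Gaussian maximal inequality on each block $2^h\le k<2^{h+1}$ gives
\begin{equation}\label{eq:regular}
\PP[\text{arm $i$ is not regular}]\le2\left(1+\log_2(KL^2)\right)e^{-r^2/4}=o(1).
\end{equation}

\section{Proof of Theorem~\ref{thm:main}: Exact sample complexity}\label{app:main}
We first state three lemmas, whose proofs are postponed to Sections~\ref{app:stop}--\ref{app:good}.

\begin{lemma}\label{lem:stop}
Under any sampling rule, the following holds with high probability.
If $\tau\le KL^2$, then $m(\tau)=1$ and every regular arm $i\ne1$ satisfies
\begin{equation}\label{eq:atstop}
\frac1{N_1(\tau)}+\frac1{N_i(\tau)}\le\frac{\Delta_i^2}{2(\sqrt L-r)^2}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:crude}
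Under BC-TE, $\E[(M(\tau)-C_0L)_+]\le C_1$ for constants $C_0,C_1$ that depend only on $a$ and $c$.
\end{lemma}

Fix $\eps\in(0,1)$ and set
\begin{equation*}
C=C_0+1,\qquad Q=\lceil4/\eps\rceil,\qquad\eta=\min\left\{\frac{\eps a}{16},\ \frac1{b^2},\ \frac1{4\sqrt C}\right\}.
\end{equation*}

\begin{lemma}\label{lem:good}
Under BC-TE, the following hold with high probability.
\begin{enumerate}
\item[(G1)] $\sqrt k\,|\hmu_{i,k}-\mu_i|\le u_i+r$ for all $i\in[K]$ and $k\le CL$.
\item[(G2)] $|\hmu_{i,k+1}-\hmu_{i,k}|\le\eta$ for all $i\in[K]$ and $k\ge\eta L$.
\item[(G3)] For every $i$ with $u_i\ge r$ and every $n\le CL$, some arm $l\in\{2,\dots,i\}$ satisfies $\hmu_{l,k}\ge\mu_l+(u_i-r)/\sqrt n$ for all $k\le n$.
\item[(G4)] $\hmu_1(t)\ge\mu_1-\eta$ whenever $M(t)\ge\eta L$.
\item[(G5)] For every arm $i$, fewer than $Q$ steps $t\le CKL$ satisfy $\tm(t)=i\ne m(t)$ and $Z_i(t)\ge(1+\eps/2)L$.
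\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal G$ be the event that the conclusions of Lemmas~\ref{lem:stop} and~\ref{lem:good} hold, arms $1$ and $2$ are regular, and $M(\tau)\le CL$.
By \eqref{eq:regular} and the three lemmas, $\PP[\mathcal G]\to1$.
Parts (1)--(4) take place on $\mathcal G$, where $\tau\le CKL$ and, by \eqref{eq:level},
\begin{equation}\label{eq:before}
Z(t)\le L+c\log(CL^2)=(1+o(1))L\qquad\text{for }t<\tau.
\end{equation}
We omit the argument $t$ when it is clear.

\paragraph{(1) Upper bound for the optimal arm}
Let $\bar n=(1+\eps)n_1$, and consider a step $t<\tau$ that plays an arm with count at least $\bar n$.
Then the leader and the opponent both have counts at least $\bar n$.
By (G1) and the definition of $n_1$, every arm $i\ne1$ with $N_i\ge\bar n$ satisfies
\begin{equation*}
\mu_1-\hmu_i\ge\frac{\Delta_i\sqrt{\bar n}-u_i-r}{\sqrt{\bar n}}\ge\frac{2\sqrt{(1+\eps)L}-r}{\sqrt{\bar n}}>\frac a2,
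\end{equation*}
where the last inequality uses \eqref{eq:range}.
By (G4), such an arm is not the leader, so $m(t)=1$.
Since $\hmu_1\ge\mu_1-r/\sqrt{\bar n}$, we obtain
\begin{equation*}
Z_{o(t)}(t)\ge\frac{\bar n}4(\hmu_1-\hmu_{o(t)})^2\ge\left(\sqrt{(1+\eps)L}-r\right)^2\ge(1+\eps/2)L.
\end{equation*}
By \eqref{eq:before}, this is not a BC step.
It is therefore one of the steps counted in (G5) for the arm $o(t)$.
Hence $N_i(\tau)\le\bar n+Q$ for all $i\ne1$.
Arm $1$ is played only when its count is at most that of another arm, so
\begin{equation}\label{eq:N1upper}
N_1(\tau)\le(1+\eps)n_1+Q+1.
\end{equation}

\paragraph{(2) Lower bound for the optimal arm}
Call the leader \emph{isolated} if every other arm has empirical mean below $\mu_1-2\eta$.
Let $t\le\tau$ be such that the leader is isolated, $M=M(t)\ge\eta L+1$, and $z=Z(t)\ge L/3$.
We claim that
\begin{equation}\label{eq:N1lower}
N_1(t)\ge(1-o(1))\min\{1,z/L\}\,n_1.
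\end{equation}

First, $m(t)=1$ by (G4).
Let $h$ be the leader at step $t_{M-1}$.
By \eqref{eq:tk} it had count $M-1$ at that step, and by (G4) we have $\hmu_{h,M-1}\ge\mu_1-\eta$.
Its count at time $t$ is $M-1$ or $M$, so (G2) gives $\hmu_h(t)\ge\mu_1-2\eta$.
Isolation forces $h=1$.
Consequently,
\begin{equation*}
N_1(t)\ge M-1\qquad\text{and}\qquad\hmu_1(t)\le\mu_1+2r/\sqrt M.
\end{equation*}

Next, every arm $l\ne1$ satisfies $Z_l(t)\ge z$, and thus
\begin{equation}\label{eq:sep}
\hmu_1-\hmu_l\ge\sqrt{2z(1/M+1/N_l)}\ge\sqrt{z/M}+\sqrt{z/N_l}.
\end{equation}
Fix $i\ge2$.
If $u_i\ge r$, take the arm $l$ given by (G3) with $n=M$.
Since $N_l\le M$ and $\mu_l\ge\mu_i$, \eqref{eq:sep} gives $\Delta_i+(3r-u_i)/\sqrt M\ge2\sqrt{z/M}$.
If $u_i<r$, take the regular arm $l=2$.
Then \eqref{eq:sep} gives
\begin{equation*}
\Delta_i\ge\Delta_2\ge\frac{\sqrt z-2r}{\sqrt M}+\frac{\sqrt z-r}{\sqrt{N_2}}\ge\frac{2\sqrt z-3r}{\sqrt M}.
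\end{equation*}
In both cases,
\begin{equation*}
\Delta_i\sqrt M\ge2\sqrt z+u_i-4r\ge(1-o(1))\min\{1,\sqrt{z/L}\}\,(2\sqrt L+u_i).
\end{equation*}
Dividing by $\Delta_i$ and maximizing over $i$ proves \eqref{eq:N1lower}.

\paragraph{(3) Lower bounds at the stopping time}
For a regular arm $i\ne1$, \eqref{eq:atstop}, \eqref{eq:N1upper} and \eqref{eq:range} give
\begin{equation*}
\frac1{N_i(\tau)}\le(1+o(1))\frac{\Delta_i^2}{2L}-\frac{1-\eps-o(1)}{n_1}\le\frac{1+\eps+o(1)}{n_i}.
\end{equation*}
Therefore
\begin{equation}\label{eq:Nilower}
N_i(\tau)\ge(1-2\eps)n_i.
\end{equation}
Also, \eqref{eq:atstop} with $i=2$ shows that $M(\tau)\ge(2-o(1))L/b^2\ge\eta L+1$.
At time $\tau$, the leader is arm $1$ and $Z(\tau)>L$, so every $l\ne1$ satisfies
\begin{equation*}
\hmu_l\le\hmu_1-\sqrt{2L/N_1}\le\mu_1-\frac{\sqrt{2L}-r}{\sqrt{CL}}<\mu_1-2\eta.
\end{equation*}
Thus part (2) applies at $t=\tau$, and
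\begin{equation}\label{eq:N1final}
N_1(\tau)\ge(1-o(1))n_1.
\end{equation}

\paragraph{(4) Upper bound for the regular arms}
Suppose that a step $t<\tau$ plays a regular arm $i\ne1$ with $N_i\ge(1+\eps)n_i$.
By \eqref{eq:range}, we have $M(t)\ge\eta L+1$ and $\hmu_i=\mu_i+o(1)<\mu_1-2\eta$.
By (G4), arm $i$ is not the leader $m=m(t)$.
Hence $i=o(t)$ and $N_m\ge N_i$.
We show that this cannot be a BC step, and that it is rarely a TE step.
In a BC step, $z=Z(t)=Z_i(t)$.

\paragraph{(4-i) A BC step whose leader is not isolated}
Some arm $l\ne m$ has $\hmu_l\ge\mu_1-2\eta$.
From $Z_l(t)\ge z=Z_i(t)$, we have
\begin{equation*}
\hmu_m-\hmu_l\ge\sqrt{2z/N_m},\qquad\hmu_m-\hmu_i\le\sqrt{2z/N_m}+\sqrt{2z/N_i}.
\end{equation*}
Subtracting and using \eqref{eq:range} and \eqref{eq:before}, we obtain
\begin{equation*}
(1-\eps/8)\Delta_i-o(1)\le\hmu_l-\hmu_i\le\sqrt{2z/N_i}\le\frac{(1+o(1))\Delta_i}{\sqrt{1+\eps}}.
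\end{equation*}
This is impossible because $1/\sqrt{1+\eps}\le1-\eps/4$.

\paragraph{(4-ii) A BC step whose leader is isolated}
Here $m=1$ by (G4), so $\hmu_1-\hmu_i=\Delta_i+o(1)$ and $z\ge N_i(\hmu_1-\hmu_i)^2/4\ge L/3$.
By \eqref{eq:N1lower} and \eqref{eq:before}, we have $z/N_1\le(1+o(1))L/n_1$.
Hence
\begin{equation*}
\frac{(1+o(1))L}{N_i}\ge\frac z{N_i}=\frac{(\hmu_1-\hmu_i)^2}2-\frac z{N_1}\ge\frac{\Delta_i^2}2-\frac L{n_1}-o(1)=\frac L{n_i}-o(1).
\end{equation*}
Since $L/n_i\ge a^2/4$, this contradicts $N_i\ge(1+\eps)n_i$.

\paragraph{(4-iii) A TE step}
Here $\tmu_i\ge\tmu_m$, while $\hmu_m\ge\mu_1-\eta$ and $N_m\ge N_i$.
So either $\xi_m(t)\le-r$, or
\begin{equation*}
\xi_i(t)\ge\sqrt{N_i}(\Delta_i-\eta)-2r\ge(1-\eps/16)\sqrt{2(1+\eps)L}-2r\ge\sqrt{(2+\eps)L}.
\end{equation*}
Let $W$ be the number of steps $t\le CKL$ with $\xi_{m(t)}(t)\le-r$ or $\max_l\xi_l(t)\ge\sqrt{(2+\eps)L}$.
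The leader is determined before the samples are drawn, so
\begin{equation*}
\E[W]\le CKL\left(e^{-r^2/2}+Ke^{-(1+\eps/2)L}\right)=o(KL).
\end{equation*}
The three cases show that, on $\mathcal G$,
\begin{equation}\label{eq:Niupper}
\sum_{i\ne1\text{ regular}}\bigl(N_i(\tau)-(1+\eps)n_i-1\bigr)_+\le W.
\end{equation}

\paragraph{(5) Conclusion}
Let $J$ be the number of arms that are not regular, so that $\E[J]=o(K)$ by \eqref{eq:regular}.
On $\mathcal G$, the bounds \eqref{eq:N1upper}, \eqref{eq:Nilower}, \eqref{eq:N1final} and \eqref{eq:Niupper} give
\begin{equation*}
|\tau-\Psi|\le\sum_{i=1}^K|N_i(\tau)-n_i|\le2\eps\Psi+K+W+O(L)\,J.
\end{equation*}
By Lemma~\ref{lem:crude}, $\E[\tau\mathbf 1_{\mathcal G^c}]\le K(C_0L\,\PP[\mathcal G^c]+C_1)=o(KL)$.
Hence $\E|\tau-\Psi|\le(2\eps+o(1))\Psi$.
Since $\eps$ is arbitrary, the first claim follows.
The second follows from \eqref{eq:N1upper} and \eqref{eq:N1final}.
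\end{proof}

\subsection{Proof of Lemma~\ref{lem:stop}: Counts at the stopping time}\label{app:stop}
\begin{proof}
Let $\lambda=\sqrt{2L-r^2}$.
The probability that $\hmu_{i,k}\ge\mu_1+\lambda/\sqrt k$ for some $i\ne1$ and $k\ge1$ is at most
\begin{equation*}
K\sum_{k\ge1}e^{-(\lambda+a\sqrt k)^2/2}\le e^{r^2/2-a\lambda}\sum_{k\ge1}e^{-a^2k/2}=o(1).
\end{equation*}
Suppose that this does not happen, that arm $1$ is regular, and that $\tau\le KL^2$.
If $m(\tau)=i\ne1$, the Cauchy--Schwarz inequality gives
\begin{equation*}
\hmu_i-\hmu_1\le\lambda/\sqrt{N_i}+r/\sqrt{N_1}\le\sqrt{2L(1/N_i+1/N_1)},
\end{equation*}
which contradicts $Z(\tau)>L$.
So $m(\tau)=1$.
For a regular arm $i\ne1$, put $v=1/N_1(\tau)+1/N_i(\tau)$.
Then $\sqrt{2Lv}\le\hmu_1-\hmu_i\le\Delta_i+r\sqrt{2v}$, which is \eqref{eq:atstop}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:crude}: The largest count}
We use the following version of an argument of \citet{agrawal2013}.
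For $y\in\mathbb R$, call step $t$ a \emph{$y$-miss} if $N_1(t)<N_{m(t)}(t)$ and $\max_i\tmu_i(t)\le y$.

\begin{lemma}\label{lem:miss}
Given all rewards, the expected number of $y$-misses with $N_1(t)=k$ is at most $1/p_k(y)-1$, where $p_k(y)=\Phi(\sqrt k(\hmu_{1,k}-y))$.
\end{lemma}
\begin{proof}
Condition on all rewards, on the steps before $t$, and on $\xi_i(t)$ for $i\ne1$.
This determines the event that $N_1(t)=k<N_{m(t)}(t)$ and $\max_{i\ne1}\tmu_i(t)\le y$.
On this event, $\tmu_1(t)>y$ has probability $p_k(y)$.
If it occurs, then $\tm(t)=1\ne m(t)$ and arm $1$ is played, and otherwise the step is a $y$-miss.
Thus the probability of a $y$-miss with $N_1(t)=k$ is at most $1/p_k(y)-1$ times the probability that step $t$ plays arm $1$ at count $k$.
The latter probabilities sum to at most $1$ over $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crude}]
Let $\omega=a/8$.
Choose $C_0\ge\max(2,8/\omega^2)$ so large that $9\omega^2k>L+c\log(Lk)$ for all $L\ge1$ and $k\ge C_0L$.
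Call an integer $k$ \emph{bad} if $|\hmu_{i,k}-\mu_i|>\omega$ or $|\xi_i(t)|>\omega\sqrt k$ for some $i$ and some $t\le Kk$.
For $k\ge C_0L$, this has probability at most $4kK^2e^{-k\omega^2/2}\le4ke^{-k\omega^2/4}$.
Hence the expected number of bad $k\ge C_0L$ is bounded by a constant.

Now let $C_0L\le k<M(\tau)$, where $M(\infty)=\infty$, and suppose that $k$ is not bad.
At step $t=t_k<\tau$, the arms $m(t)$, $o(t)$ and $\tm(t)$ have count $k$.
Their empirical means are therefore within $\omega$ of their true means, and their posterior samples are within $2\omega$.
If $m(t)=1$, it follows that $\tm(t)=1$.
The step is then a BC step with $Z(t)\ge k(6\omega)^2/4>\beta(t,\delta)$, which contradicts $t<\tau$.
So $m(t)\ne1$, and $\hmu_1(t)\le\mu_1-7\omega$.
Since $k$ is not bad, this forces $N_1(t)<k$.
Then $\tm(t)\ne1$, all posterior samples are at most $\mu_1-6\omega$, and step $t_k$ is a $(\mu_1-6\omega)$-miss.

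It remains to bound the expected number of such misses.
We have $p_k(\mu_1-6\omega)=\Phi(G+\theta)$, where $G$ is standard normal and $\theta=6\omega\sqrt k$.
Splitting according to the sign of $G+\theta$ and using \eqref{eq:tail}, we obtain
\begin{align*}
\E\left[\frac1{\Phi(G+\theta)}-1\right]&\le2\,\E[\bPhi(G+\theta)]+\int_0^\infty(v+1)\frac{\phi(v+\theta)}{\phi(v)}\,\mathrm dv\\
&=2\bPhi(\theta/\sqrt2)+(\theta^{-2}+\theta^{-1})e^{-\theta^2/2}.
\end{align*}
The sum over $k$ is finite and depends only on $a$, so Lemma~\ref{lem:miss} concludes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:good}: Good events}\label{app:good}
\begin{proof}
We bound the failure probability of each event.

\paragraph{(G1)}
By a union bound, it is at most $2CLe^{-r^2/2}\sum_ie^{-u_i^2/2}\le2CL(2+L)e^{-r^2/2}=o(1)$.

\paragraph{(G2)}
The difference is a centered normal variable with variance $1/(k(k+1))$.
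The failure probability is thus at most $2K\sum_{k\ge\eta L}e^{-\eta^2k^2/2}=o(1)$.

\paragraph{(G3)}
We use the cyclic rotation argument of \citet{spitzer1956}.
Any $n$ numbers have a cyclic rotation in which every initial average is at least the overall average: start just after a minimum of the centered partial sums.
By exchangeability and \eqref{eq:tail}, a given arm therefore has the required property with probability at least
\begin{equation*}
\frac{\bPhi(u_i-r)}n\ge\frac{\phi(u_i-r+1)}{n}\ge\frac{e^{(r-1)^2/2}}{3CL(i-1)},
\end{equation*}
where we used $u_i^2\ge(u_i-r+1)^2+(r-1)^2$.
The $i-1$ arms are independent, so all of them fail with probability at most $\exp(-e^{(r-1)^2/2}/(3CL))$.
Since $e^{(r-1)^2/2}$ grows faster than any power of $L$, the union bound over at most $CLe^L$ pairs $(i,n)$ is $o(1)$.

\paragraph{(G4)}
Given $\zeta>0$, choose $k_0$ such that $\hmu_{1,k}\ge\mu_1-\eta$ for all $k\ge k_0$ with probability at least $1-\zeta$.
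It suffices to show that, with high probability, no $t$ satisfies both $M(t)\ge\eta L$ and $N_1(t)<k_0$.

With high probability, (G1) holds and $\xi_i(t)\le3\sqrt L$ for all $i$ and $t\le KL$, since the latter fails with probability at most $K^2Le^{-9L/2}$.
In that case \eqref{eq:tk} shows that, for every integer $k\in[\eta L/2,\eta L-1]$,
\begin{equation*}
\max_i\tmu_i(t_k)\le\mu_1+\frac{\sqrt{2L}+r+3\sqrt L}{\sqrt{\eta L/2}}\le y:=\mu_1+\frac8{\sqrt\eta}.
\end{equation*}
If some $t$ has $M(t)\ge\eta L$ and $N_1(t)<k_0$, then each of these steps $t_k$ precedes $t$ and is a $y$-miss with $N_1(t_k)<k_0$.
By Lemma~\ref{lem:miss} and Markov's inequality given the rewards, the probability of so many misses is at most
\begin{equation*}
\E\left[\min\left\{1,\ \frac{\sum_{k<k_0}1/p_k(y)}{\eta L/2-2}\right\}\right].
\end{equation*}
The numerator is finite, and its law does not depend on $K$, $\bmu$ or $L$.
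So this expectation tends to $0$.

\paragraph{(G5)}
Given the past, $\tmu_i(t)\ge\tmu_{m(t)}(t)$ has probability $\bPhi(\sqrt{2Z_i(t)})\le e^{-Z_i(t)}$.
A union bound over the arm and over $Q$ steps bounds the failure probability by
\begin{equation*}
K\left(CKL\,e^{-(1+\eps/2)L}\right)^Q\le(CL)^Qe^{-L}=o(1).\qedhere
\end{equation*}
\end{proof}

\section{Proof of Corollary~\ref{cor:many}: Worst-case ratio}\label{app:cor}
\begin{proof}
Let $H=\sum_{i\ge2}2/\Delta_i^2$, which is of exact order $K$.
Every feasible point of \eqref{eq:Tstar} has $\sum_{i\ne1}x_i\ge H$, so $T^*(\bmu)\ge H$ and $T^{1/2}(\bmu)\ge2H$.
Taking $x_1=\sqrt K$ shows that $T^*(\bmu)=(1+o(1))H$.
Together with $T^{1/2}\le2T^*$, this gives the second claim in (i).

By \eqref{eq:regular}, all but $o(K)$ arms are regular with high probability.
By Lemma~\ref{lem:stop}, with high probability either $\tau>KL^2$, or each regular arm $i\ne1$ has $N_i(\tau)\ge(2-o(1))L/\Delta_i^2$.
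In both cases $\tau\ge(1-o(1))HL$, which proves (i).

For $i\ge K/\log K$, we have $u_i^2=(2s+o(1))L$.
Hence $n_1\ge2(\sqrt2+\sqrt s-o(1))^2L/\Delta_i^2$, and so $n_i\le(R(s)+o(1))\,2L/\Delta_i^2$.
By \eqref{eq:range}, the remaining arms contribute $o(KL)$ to $\Psi$.
Theorem~\ref{thm:main} now gives (ii).
If all gaps equal $\Delta$, the maximum in \eqref{eq:Psi} is attained at $i=K$, so these estimates are equalities.
In that case $\uT(\bmu)=4K/\Delta^2=(2+o(1))H$, which proves (iii).
\end{proof}

\section{Proof of Theorem~\ref{thm:any}: Arbitrary stopping rules}
\begin{proof}
Here all limits are taken as $K\to\infty$.
Let $I$ be the best arm, $\ell=\log K$ and $\kappa=\eps/5$, and put
\begin{equation*}
T=\left\lfloor\frac{(1-\eps)K\ell}{2\Delta^2}\right\rfloor,\quad
\bar n=\frac{(1-\eps/2)\ell}{2\Delta^2},\quad
y=2(1+\kappa)\Delta,\quad
k=\left\lceil\frac{2\ell}{(1+\kappa)\Delta^2}\right\rceil.
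\end{equation*}

\paragraph{(1) Some posterior sample always exceeds $y$}
At any step $t\le T$, at most $T/\bar n\le(1-\eps/2)K$ arms have count at least $\bar n$.
A given arm has $\sqrt n\,\hmu_{i,n}<-\log\ell$ for some $n\le\bar n$ with probability at most $\bar ne^{-(\log\ell)^2/2}=o(1)$.
With high probability, at most $\eps K/4$ arms do so.
Condition on rewards for which this is the case.
At every step $t\le T$, at least $\eps K/4$ arms then have posterior samples that exceed $y$ independently, each with probability at least
\begin{equation*}
\bPhi(y\sqrt{\bar n}+\log\ell)=K^{-\theta+o(1)},\qquad\theta=(1+\kappa)^2(1-\eps/2)<1.
\end{equation*}
The probability that $\max_i\tmu_i(t)\le y$ at some step $t\le T$ is thus at most $T\exp(-K^{1-\theta+o(1)})=o(1)$.

\paragraph{(2) No count exceeds $k$}
Suppose that $M(T)>k$ and that the conclusion of (1) holds.
Then \eqref{eq:tk} shows that $\hmu_{i,k}+\xi_i(t)/\sqrt k>y$ for some arm $i$ and some $t\le T$.
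For fixed $i\ne I$ and $t$, the left side is a centered normal variable with variance $2/k$.
The union of these events therefore has probability at most
\begin{equation*}
KTe^{-ky^2/4}\le TK^{-1-2\kappa}=o(1).
\end{equation*}
For $i=I$, we have $\hmu_{I,k}\le y/2$ with high probability.
The probability that $\xi_I(t)>y\sqrt k/2$ for some $t\le T$ is at most $Te^{-ky^2/8}\le TK^{-1-\kappa}=o(1)$.
Hence $M(T)\le k$ with high probability.

\paragraph{(3) Conclusion}
Given only the first $k$ rewards of each arm, one can guess $I$ by running the policy and answering arbitrarily if it asks for a further reward.
This guess equals the recommendation whenever $\tau\le T$ and $M(T)\le k$.
Given these rewards, the posterior probability of $I=i$ is proportional to $e^{k\Delta\hmu_{i,k}}$, so the best possible guess is the arm with the largest $\hmu_{i,k}$.
In probability,
\begin{equation*}
\frac{\sqrt k\,\hmu_{I,k}}{\sqrt{2\ell}}\to\frac1{\sqrt{1+\kappa}}<1,\qquad\frac{\max_{i\ne I}\sqrt k\,\hmu_{i,k}}{\sqrt{2\ell}}\to1.
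\end{equation*}
Thus every guess is correct with probability $o(1)$.
The policy therefore stops by time $T$ with the correct answer with probability $o(1)$, and with a wrong answer with probability at most $\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exp}: Exponential rewards}
For exponential rewards, the divergence is $d(x,v)=x/v-1-\log(x/v)$, and the statistic is
\begin{equation*}
Z_i(t)=\min_{v>0}\left\{N_{m(t)}(t)\,d(\hmu_{m(t)}(t),v)+N_i(t)\,d(\hmu_i(t),v)\right\}.
\end{equation*}
Under the Jeffreys prior, $\tmu_i(t)=N_i(t)\hmu_i(t)/\Gamma_i(t)$, where $\Gamma_i(t)$ is a fresh gamma variable with shape $N_i(t)$ and scale $1$.
The only property of the sampling rule that we need is that each step plays $m(t)$, $j(t)$ or $\tm(t)$.

\begin{proof}
By scaling, assume that $\mu_2=\mu_3=1$.
The law of the iterated logarithm gives a constant $D>0$ such that the event
\begin{equation*}
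\mathcal A=\left\{k\,d(\hmu_{i,k},1)\le D+\tfrac12\log k\ \text{ for all }k\ge1\text{ and }i\in\{2,3\}\right\}
\end{equation*}
has probability at least $1/2$.
On $\mathcal A$, all empirical means of arms $2$ and $3$ are at least $v_0=e^{-D-2}$, since $d(x,1)\ge-1-\log x$.
Let $\kappa=v_0e^{-D}/5$ and $\delta_0=Be^{-2D}$, and define
\begin{equation*}
\mathcal B=\{\hmu_{1,2}\le\kappa/\sqrt T\}.
\end{equation*}
A gamma variable $\Gamma$ with shape $2$ satisfies $e^{-z}z^2/2\le\PP[\Gamma\le z]\le z^2/2$.
Hence $\PP[\mathcal B]\ge4c_0/T$ for some $c_0>0$ that does not depend on $T$ or $\delta$.
The events $\mathcal A$ and $\mathcal B$ are independent.

Condition on rewards in $\mathcal A\cap\mathcal B$, write $x=\hmu_{1,2}$, and consider a step $t\le T$ with $N_1(t)=2$.
The leader is arm $2$ or arm $3$, with some empirical mean $h\ge v_0$.
Taking $v=1$ shows that the statistic between arms $2$ and $3$ is at most $2D+\log t\le\beta(t,\delta)$, so the policy does not stop.
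Since the leader has count at least $2$,
\begin{equation*}
Z_1(t)\ge2\min_{v>0}\{d(h,v)+d(x,v)\}=2\log\frac{(h+x)^2}{4hx}\ge2\log\frac{v_0\sqrt T}{4\kappa}>2D+\log T.
\end{equation*}
So arm $1$ is not the challenger.
It can be played only if $\tmu_1(t)\ge\tmu_2(t)$, that is, if $\Gamma_1(t)\le2x/\tmu_2(t)$.
Given the past, this has probability at most
\begin{equation*}
2x^2\,\E[\tmu_2(t)^{-2}]=\frac{2x^2}{\hmu_2(t)^2}\cdot\frac{N_2(t)+1}{N_2(t)}\le\frac{3\kappa^2}{v_0^2T}\le\frac1{2T}.
\end{equation*}
Thus, with conditional probability at least $1/2$, no step $t\le T$ plays arm $1$.
In that case $\tau>T$.
Also $\hmu_1(T)=x<\mu_2$, so $T_B>T$.
The total probability is at least $\frac12\cdot\frac{4c_0}T\cdot\frac12=c_0/T$, and summing over $T$ shows that both expectations are infinite.
\end{proof}

\end{document}
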